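# Sharp Burn-in Exponents for L0-L2 Constrained Structure Learning from an Unmixed Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The L0-L2 constrained estimators of Dedieu, Lázaro-Gredilla and George are analyzed for exact samples of an Ising model. They are tested at low temperature, on a Gibbs sampler stopped after a fixed number of iterations. We ask how long the sampler must run for the estimators to recover the signed graph, when it has no time to mix. For $p$ nodes we show that (a) $O(p^{3/2})$ sweeps suffice at every temperature and from every starting state, and (b) the exponent $3/2$ cannot be lowered, even when the degree, width and minimum edge weight do not depend on $p$. If each run is instead stopped at a uniformly random time, the optimal exponent is $1$.

## 1 Introduction

An Ising model with a symmetric, zero-diagonal matrix $W^*\in\mathbb R^{p\times p}$ is the distribution
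$$\pi(z)\propto\exp\left(\tfrac12 z^TW^*z\right),\qquad z\in\{-1,1\}^p .$$
Given the other spins, $z_j$ has mean $\tanh h_j$, where $h_j=\sum_iW^*_{ji}z_i$. Structure learning asks for the non-zero entries of $W^*$.

**Notation:** Let $\mathcal B=\{w:\|w\|_0\le k,\ \|w\|_2\le\lambda/\sqrt k\}$, so that $\|w\|_1\le\lambda$ on $\mathcal B$. The class $\mathcal W_p(k,\lambda,\eta)$ contains the matrices whose rows lie in $\mathcal B$ and whose non-zero entries have absolute value at least $\eta$. We write $\hat{\mathbb E}$ for the average over $n$ observations, and $x=y\pm e$ for $|x-y|\le e$.

**The estimators:** Dedieu, Lázaro-Gredilla and George (2021) estimate row $j$ by a solution $\tilde W_j$ of
$$\min_{w\in\mathcal B}\ \hat{\mathbb E}\,\ell(z_jw^Tz_{-j}).\tag{1}$$
Here $\ell(x)=\log(1+e^{-2x})$ for logistic regression (LR), and $\ell(x)=e^{-x}$ for interaction screening (ISE; Vuffray et al. 2016). They form $\hat W=(\tilde W+\tilde W^T)/2$ and bound $\|\hat W-W^*\|_\infty$. We say that the graph is *recovered* if $\hat W$, thresholded at $\eta/2$, has the sign pattern of $W^*$. This is signed recovery in the sense of Ravikumar, Wainwright and Lafferty (2010).

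**The data:** These guarantees assume exact samples. In the experiments of Dedieu et al. with $p>16$, however, each observation comes from 1000 iterations of a Gibbs sampler. Both of their examples are low-temperature ferromagnets, whose mixing time grows faster than any power of $p$. Mixing therefore cannot justify such a protocol as $p$ grows. The estimators may not need mixing, though, because they only fit conditional laws.

**What this paper is about:** We determine the worst-case exponent of the burn-in that the estimators do need. Section 2 bounds the error in the conditional laws of an unmixed sampler. Section 3 deduces recovery after $O(p^{3/2})$ sweeps and states our main result, that this exponent is optimal. All proofs are in the Supplementary Materials.

## 2 The Unmixed Gibbs Sampler

We use the random-scan sampler in continuous time. Each spin is resampled from its conditional law at the rings of its own rate-one Poisson clock, so one unit of time is one *sweep*. Let $\mu_t$ be the law at time $t$, with $\mu_0$ arbitrary. Each observation is the final state of an independent run, under one of two protocols.

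- **Fixed stopping:** every run stops at time $T$, so the data have law $\mu_T$.
- **Random stopping:** each run stops at its own uniform time in $[0,T]$, so the data have law $\frac1T\int_0^T\mu_t\,dt$.

### 2.1 Convergence Properties

**Definition 1.** The *bias* of a law $\mu$ at node $j$ is
$$b_j(\mu)=\mathbb E_\mu\big|\mathbb E_\mu[z_j\mid z_{-j}]-\tanh h_j\big|.$$

**Proposition 1.** *Let $W^*\in\mathcal W_p(k,\lambda,\eta)$ and $K=(1+\lambda)p$. For all $\mu_0$ and $T>0$,*
$$\text{(i)}\ \int_0^\infty\sum_jb_j(\mu_t)^2dt\le2K,\qquad\text{(ii)}\ \|\dot\mu_T\|_1\le\frac{\sqrt{K/2}}T,\qquad\text{(iii)}\ \max_jb_j(\mu_T)^3\le\frac{9K^{3/2}}T .$$

Part (i) is the entropy argument behind the locally stationary distributions of Liu et al. (2024). Part (ii) is a known thermodynamic uncertainty relation (Liu, Gong and Ueda 2020; Nishiyama and Hasegawa 2025). We combine them to obtain (iii), which holds at a prescribed time.

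## 3 Statistical Properties

### 3.1 Comparisons with Existing Work

| Work | Data | Worst-case number of sweeps |
|---|---|---|
| Dedieu et al. (2021); Chen et al. (2023) | exact samples | mixing time, $e^{\Theta(p)}$ |
| Liu et al. (2024) with Jayakumar et al. (2024) | random stopping | $O(p)$ |
| This paper | random stopping | $O(p)$, exponent optimal |
| This paper | fixed stopping | $O(p^{3/2})$, exponent optimal |

*Table 1: Burn-in for recovery, with $k,\lambda,\eta$ independent of $p$.*

The closest work is that of Jayakumar et al. (2024), who prove that pseudo-likelihood learns an Ising model from any law in approximate detailed balance. Liu et al. (2024) prove that a reversible chain is locally stationary at most times. The second row of Table 1 combines these two results. Neither statement covers a given stopping time, and we show that this case has a different exponent.

Other results assume more. Bresler, Gamarnik and Shah (2018) and Gaitonde, Moitra and Mossel (2025) observe the trajectory of the chain. Gheissari and Sly (2026) and Paliy and Sohn (2026) prove fast convergence to one phase for particular models and biased starts. We know of no earlier lower bound on the burn-in of nodewise estimators.

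### 3.2 Upper Bounds for L0-L2 Constrained LR and ISE

**Theorem 1.** *Let $W^*\in\mathcal W_p(k,\lambda,\eta)$, $\epsilon=\min(\eta,1/k)\,e^{-5\lambda}/(40k)$ and $n\ge2\epsilon^{-2}\log(4p^2/\delta)$. From any initial law, each of the two estimators satisfies $\|\hat W-W^*\|_\infty<\eta/2$, and so recovers the graph, with probability at least $1-\delta$:*

*(a) under fixed stopping, for every $T\ge9\epsilon^{-3}(1+\lambda)^{3/2}p^{3/2}$;*

*(b) under random stopping, for every $T\ge2\epsilon^{-2}(1+\lambda)p$.*

### 3.3 Matching Lower Bounds

**Theorem 2.** *For every $\xi>0$ there are constants $k,\lambda,\eta,C$ with the following property. For all large $p$ and each protocol, there are a model $W^*\in\mathcal W_p(k,\lambda,\eta)$, an edge $(a,a')$ with $W^*_{aa'}=-\eta$, and a time*

*(a) $T\ge p^{3/2-\xi}$ under fixed stopping,*

*(b) $T\ge p^{1-\xi}$ under random stopping,*

*at which recovery fails from the all-plus start. More precisely, for every $n\ge C\log p$, with probability at least $1-1/p$, all solutions of (1) for either loss satisfy $\tilde W_{aa'}\ge0$ and $\tilde W_{a'a}\ge0$.*

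The edge is thus either missed or given the wrong sign, and $\|\hat W-W^*\|_\infty\ge\eta$. Neither more samples nor a different threshold repairs this.

**Remark:** By Proposition 1(i), the times at which some bias exceeds $\epsilon$ have total length $O(p)$. In the model of Theorem 2(a), recovery therefore succeeds at most earlier times. Running the sampler longer can destroy recovery.

**Where the exponent comes from:** The chain has $O(p)$ relative entropy to spend. Our model has two parts that spend it. A *rotor* keeps some spins oscillating for about $p$ sweeps. A *timer* starts the rotor by counting about $p$ rare events, which gives it relative precision $p^{-1/2}$. The oscillation covers a prescribed time $T$ as long as $T/\sqrt p\lesssim p$. Two spins that lag behind a common oscillating neighbor then appear positively coupled.

The construction borrows the bundles of von Neumann (1956), the self-timed pipelines of Sutherland (1989), and a fault-counting argument in the style of Toom (1980). The trade-off between precision and entropy is familiar from Brownian clocks (Barato and Seifert 2016).

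## 4 Further Work

Our hard models are engineered, and their degree and width grow as $\xi\to0$. They do not suggest that the experiments of Dedieu et al. are affected. We leave open the optimal exponents for a uniformly random start, for systematic scans, and for recovery without signs.

# Supplementary Materials

Put $\rho=-\ell'$. For both losses $0<\rho(x)\le e^{-x}$, and for $y=\pm1$,
$$y\rho(yg)=\omega(g)(y-\tanh g),\qquad \omega=1\text{ for LR},\quad\omega=\cosh\text{ for ISE}.\tag{2}$$

## A Analysis of the Upper Bounds

### A.1 Proof of Proposition 1

We have $\mathrm{KL}(\mu_0\|\pi)\le\log(1/\min\pi)\le K$. Let $Q$ be the generator. For an edge $e=\{x,y\}$ of the cube, put $\alpha=\mu_t(x)Q(x,y)$ and $\alpha'=\mu_t(y)Q(y,x)$. By reversibility,
$$\mathcal I:=\sum_e\frac{(\alpha-\alpha')^2}{\alpha+\alpha'}\le\frac12\sum_e(\alpha-\alpha')\log\frac\alpha{\alpha'}=-\frac12\frac d{dt}\mathrm{KL}(\mu_t\|\pi).$$
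Hence $\int_0^\infty\mathcal I\le K/2$. Summing over the edges in direction $j$, we have $b_j=2\sum|\alpha-\alpha'|$ and $\sum(\alpha+\alpha')\le1$. Cauchy–Schwarz gives $\sum_jb_j^2\le4\mathcal I$, which proves (i).

For (ii), let $u=\dot\mu_t/\mu_t$ and $\mathcal D=\sum_x\mu_tu^2$. Then
$$\mathcal D=\sum_e(\alpha-\alpha')(u(y)-u(x)),$$
$$\dot{\mathcal D}=\sum_x\mu_t\big(2uQu-Q(u^2)\big)=-\sum_e(\alpha+\alpha')(u(y)-u(x))^2 .$$
Cauchy–Schwarz gives $\mathcal D^2\le-\mathcal I\dot{\mathcal D}$. If $\mathcal D(T)>0$, it follows that
$$\frac1{\mathcal D(T)}\ge\int_0^T\frac{dt}{\mathcal I}\ge\frac{2T^2}K .$$
Since $\|\dot\mu_T\|_1^2\le\mathcal D(T)$, this proves (ii).

Finally, $b_j(\mu)=\sup_{|g|\le1}\mathbb E_\mu[(z_j-\tanh h_j)g(z_{-j})]$. So $b_j$ is convex, and 2-Lipschitz for $\|\cdot\|_1$. By (ii), $t\mapsto b_j(\mu_t)$ is $(\sqrt{2K}/T)$-Lipschitz on $[T,\infty)$. Thus
$$2K\ge\int_T^\infty b_j(\mu_t)^2dt\ge\frac{T\,b_j(\mu_T)^3}{3\sqrt{2K}},$$
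which gives (iii). ∎

### A.2 Proof of Theorem 1

In both cases the law $\mu$ of the data has all biases at most $\epsilon$. In case (a) this is (iii). In case (b) it follows from (i) and convexity.

At the true row, each coordinate of the gradient of (1) averages terms bounded by $e^\lambda$. By (2), their mean is at most $e^\lambda\epsilon$ in absolute value. By Hoeffding's inequality, with probability at least $1-\delta$, all these coordinates are at most $2e^\lambda\epsilon$ in absolute value, and every $\hat{\mathbb E}z_iz_j$ is within $\epsilon$ of its mean.

Let $u$ be the error in one row, so that $\|u\|_1\le2k\|u\|_\infty$. Choose $i$ with $|u_i|=\|u\|_\infty$. Then
$$\mathbb E_\mu(u^Tz)^2\ge u_i^2\,\mathbb E_\mu\mathrm{Var}(z_i\mid z_{-i})\ge u_i^2(e^{-2\lambda}-2\epsilon).$$
Hence $\hat{\mathbb E}(u^Tz)^2\ge u_i^2(e^{-2\lambda}-6k^2\epsilon)\ge\frac12e^{-2\lambda}u_i^2$. Since $\ell''\ge e^{-2\lambda}$ on $[-\lambda,\lambda]$, optimality and Taylor's formula give
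$$\tfrac14e^{-4\lambda}u_i^2\le4ke^\lambda\epsilon|u_i|.$$
Therefore $|u_i|\le0.4\eta$. ∎

## B Analysis of the Lower Bounds

### B.1 The model

We fix, in this order, a large odd integer $B$, a small $\zeta>0$ and a large odd integer $d$. Put
$$\Gamma=7B,\qquad q=17\Gamma^2/(d\zeta^2).$$
We take $\Gamma\zeta$ and $\Gamma q/\zeta$ smaller than a suitable absolute constant. Three more constants, $\beta\ge1$ and $\eta\le\gamma\le1/4$, are chosen in Section B.6. The size parameter $L$ tends to infinity, and we set $r=\lceil\log^2L\rceil$ and $N=2r$.

**Blocks.** For large even $N$ there is a $d$-regular graph on $N$ vertices whose adjacency matrix $A$ has norm at most $2\sqrt d$ on $\mathbf 1^\perp$ (Friedman 2008). We group spins into *blocks* of size $N$ and couple them by $\beta J\otimes A$. The symmetric matrix $J$ is indexed by blocks and may have diagonal entries. Let $m_u$ be the average spin of block $u$, and let $H=Jm$. Block $u$ is *pushed toward* $s=\pm1$ when $sH_u\ge\zeta$.

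Each block has a *rest value* $\pm1$. To give $u$ an *offset* $\phi\neq0$, we add a private *anchor* block $u'$ with rest value $+1$, $J_{uu'}=\phi$ and $J_{u'u'}=|\phi|+1$. Equations (3) and (4) are written with the anchors at $+1$, and their sums omit anchors.

**Latches.** A *latch* $u$ has rest value $-1$, $J_{uu}=1$, and coupling 1 to one or two other blocks $v$. Its offset is chosen so that
$$H_u=\chi+(1+m_u)+\sum_v(1+m_v),\qquad|\chi|\le3\zeta.\tag{3}$$
It *fires* at the first time when $m_u\ge-1+8\zeta$. We use $L$ latches called *atoms*, which share a value of $\chi$ chosen later. We use one more, the *switch*, with $\chi=-3\zeta$.

**The timer.** A *gate* $u$ with threshold $\theta_u$ has rest value $-1$ and an offset such that
$$H_u=\sum_vJ_{uv}(1+m_v)-2\theta_u+1.\tag{4}$$
Each atom is followed by a *cable*, which is a path of $r^2$ gates with all couplings and thresholds equal to 1.

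Given $M$, Batcher's (1968) sorting network yields an AND/OR circuit that tests whether at least $M$ of $L$ inputs are true. It has fan-in and fan-out at most 2, size $O(L\log^2L)$ and depth $O(\log^2L)$. We give threshold 2 to its AND gates, and threshold 1 to its OR gates and inputs.

Each cable end is wired to one input, and the output is wired to the switch. Every wire $g\to g'$, including those inside the circuit, is a path $g,y,y',g'$. Its couplings are $1,2,1$, and its thresholds are $\theta_y=1$ and $\theta_{y'}=2$.

**The rotor.** Let $D$ be the least integer with $B^D\ge16L\log L$. Take a tree with all leaves at depth $D$, in which the root $o$ has one child and the other inner vertices have two. A vertex $x$ at depth $|x|$ carries a *ring* of blocks $(x,1),\dots,(x,P_x)$, where $P_x=B^{\min(|x|+1,D)}$. We extend the index by $m_{x,i+P_x}=-m_{x,i}$.

For each child $y$ of $x$, the form $\frac12m^TJm$ contains the term
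$$\sum_{i=1}^{P_y}m_{y,i}(2m_{x,i}+m_{x,i-1}).$$
The blocks of leaf rings have offset 2. Block $(o,1)$ has offset $-1$ and coupling 1 to the switch.

Let $\mathrm{sq}_P(j)=(-1)^{\lfloor j/P\rfloor}$. Integer *counters* $(c_x)$ encode the signs $\sigma_{x,i}=\mathrm{sq}_{P_x}(c_x-i)$. The rest values are those encoded by $c_x=|x|$.

**The probes.** Let $U$ be block $(o,2)$. To each spin $v\in U$ we attach two single spins $a,a'$, with
$$W^*_{va}=W^*_{va'}=\gamma,\qquad W^*_{aa'}=-\eta.$$
We also put $Y_v(t)=\int_0^te^{-(t-s)}z_v(s)\,ds$.

**Size.** The rows of $J$ have L1 norm at most $\Gamma$, and its non-zero entries have absolute value at least 1. The model therefore has the required form with $k=\Gamma d+2$ and $\lambda=k\beta\Gamma$. For large $L$, its number of spins is
$$O\big(N(2^DB^D+L\log^4L)\big)\le L^{1+2/\log B}.$$
We may assume $\xi\le1/10$. For $B$ large we can then take $L=\lceil p^{1-\xi/2}\rceil$ and pad the model with isolated spins.

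### B.2 Four lemmas

A *slot* is a time interval $[j\sqrt d,(j+1)\sqrt d)$, with $j=0,1,\dots$

**Lemma 1.** *From any start, there is an event $\mathcal G$ of probability at least $1-L^{-10}$ on which the following hold for all blocks up to time $L^2$.*

*(i) For $t_0\le t$,*
$$m_u(t)=e^{-(t-t_0)}m_u(t_0)+\int_{t_0}^te^{-(t-t')}s_u(t')\,dt'\pm3q,\tag{5}$$
*where $|s_u|\le1$, and $s_u=s$ whenever $u$ is pushed toward $s$.*

*(ii) In each slot, at most $2q\sqrt dN$ updates in $u$ have an outcome opposite to the direction in which $u$ is pushed.*

*If some blocks are frozen, the same holds for the others.*

A configuration is *admissible* if every latch has $m_u\le-1+9\zeta$ and every other block is within $6q$ of its rest value. Let $t_s$ be the firing time of the switch.

**Lemma 2.** *There is $c_0>0$, depending only on $B$, with the following property. Suppose that the start is admissible, $\mathcal G$ holds and $t_s\le3L^{3/2}$. In any subinterval of $[t_s,t_s+4L\log L]$ of length $w\ge\sqrt L$, the number of crossings of $[-\frac12,\frac12]$ by $Y_v$, averaged over $v\in U$, is at least $c_0w$.*

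**Lemma 3.** *There are $\chi$, $M$, an admissible start and $t^*\in[L^{3/2},2L^{3/2}]$ such that $t_s\in[t^*,t^*+2L\log L]$ with probability $1-o(1)$.*

For fixed stopping, we use these choices and $T=t^*+3L\log L$. For random stopping, we use $T=L$ and an admissible start with $t_s=0$. In either case $\mu$ denotes the law of the data. For a pair of probes and a function $g$ of the other spins, define
$$\Phi_g=\min\{\rho(z_ag)\,z_a(z_{a'}-g),\ 100\}.$$
Since $\rho(x)(1+x)\le1$ for all $x$, we have $-1\le\Phi_g\le100$.

**Lemma 4.** *There are $\gamma,\eta,\beta$ and $\kappa>0$, independent of $L$, such that for large $L$ some pair of probes has the following property. For both losses and every function $g$ of at most $k$ other spins, $\mathbb E_\mu\Phi_g\ge2\kappa$. The same holds with $a$ and $a'$ exchanged.*

### B.3 Proof of Lemma 1

Let $z_v$ denote the spin vector of block $v$. The spectral bound gives
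$$\Big\|\sum_vJ_{uv}Az_v/d-H_u\mathbf 1\Big\|_2\le2\Gamma\sqrt{N/d}.$$
Suppose that $u$ is pushed toward $s$. Then all but a fraction $16\Gamma^2/(d\zeta^2)$ of its spins have $sh_i\ge d\zeta/2-1$. For large $d$, updates with outcome $-s$ therefore occur in $u$ at rate at most $qN$. A Poisson tail bound gives (ii).

Let $F_u$ be the average of $\tanh h_i$ over $u$. Then $|F_u-s|\le2q$ when $u$ is pushed toward $s$. At all other times put $s_u=F_u$.

The martingale $m_u(t)-\int_0^t(F_u-m_u)$ has jumps of size $2/N$ at rate at most $N$. By Bernstein's inequality for martingales, its oscillation on a unit interval exceeds $q/4$ with probability $e^{-\Omega(q^2N)}$. If this never happens, its integral against $e^{-(t-t')}$ is at most $q$ in absolute value, and (5) follows. As $N\ge2\log^2L$, a union bound finishes the proof. ∎

We record two consequences, valid on $\mathcal G$ from an admissible start. Say that a block is *at rest* if it is within $9q$ of its rest value.

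**Staying at rest.** Suppose that a block starts within $6q$ of its rest value and is pushed toward it on $[0,t)$. By (5) it is at rest at time $t$, and within $6q$ of its rest value if $t\ge1$. Now consider a family of such blocks, each of which is pushed toward its rest value whenever they are all at rest. There can be no first time at which a push fails, so they all stay at rest. In particular, anchors are always at rest, and (3) and (4) hold up to $O(q)$.

**Firing is permanent.** After a latch fires, (5) gives $m_u\ge-1+8\zeta-3q$ as long as it is pushed toward $+1$. Then (3) gives $H_u\ge5\zeta-O(q)\ge\zeta$. So the push continues up to time $L^2$.

### B.4 Proof of Lemma 2

**Step 1: the counters.** Consider counters with $c_y-c_x\in\{0,1\}$ for every child $y$ of $x$, and with $1\le c_x\le B^D$ at the leaves. For odd $B'$,
$$\sum_{e=0}^{B'-1}(-1)^e\,\mathrm{sq}_{B'P}(j-eP)=\mathrm{sq}_P(j).$$
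Indeed, both sides equal 1 for $0\le j<P$, and both change sign under $j\mapsto j+P$. So the contributions to $(J\sigma)_{x,i}$ are

- $2\,\mathrm{sq}_{P_x}(c_y-i)+\mathrm{sq}_{P_x}(c_y-i-1)$ from a child $y$;
- $2\,\mathrm{sq}_{P_{x'}}(c_{x'}-i)+\mathrm{sq}_{P_{x'}}(c_{x'}-i+1)$ from the parent $x'$.

Index ring $x$ by $i=c_x+j$ with $1\le j\le P_x$, so that all its signs are $-1$. The contributions become:

| | $j=1$ | $1<j<P_x$ | $j=P_x$ |
|---|---|---|---|
| child with $c_y=c_x+1$ | $1$ | $-3$ | $-3$ |
| child with $c_y=c_x$ | $-3$ | $-3$ | $-1$ |
| parent with $c_{x'}=c_x$ | $-1$ | $\le3$ | $-3$ |
| parent with $c_{x'}=c_x-1$ | $-3$ | $\le3$ | $1$ |

At a leaf, the two entries "$\le3$" equal $-3$. The offset of a leaf adds $2$ if $i\le P_x$, and $-2$ otherwise.

Call ring $x$ *ready* if all its children have counter $c_x+1$ and its parent, if any, has counter $c_x$. For a leaf we also require $c_x<B^D$. With the switch at $+1$, adding up the entries gives two cases:

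- $\sigma_u(J\sigma)_u=-1$ for the block $j=1$ of a ready ring, which we call *unstable*;
- $\sigma_u(J\sigma)_u\ge1$ for every other rotor block, which we call *stable*.

Reversing the sign of an unstable block increases $c_x$ by one and preserves the constraints on the counters. We call this a *step*. Adjacent rings are never ready together, so a ready ring stays ready until it steps.

With the switch at $-1$ and $c_x=|x|$, every rotor block has $\sigma_u(J\sigma)_u\ge1$. The rotor therefore stays at rest until $t_s$.

**Step 2: the sampler follows the counters.** From time $t_s$ on, define signs $\sigma(t)$ as follows. The switch and the anchors have sign $+1$. A rotor block starts from its rest value, and its sign is reversed whenever $\sigma_uH_u\le-2\zeta$. Call $u$ *faithful* when it is pushed toward $\sigma_u$. With $C_1=\log(2+2\Gamma)$, we claim:

1. A block is faithful while it is stable, and for time $1/4$ after it becomes unstable. In particular, only unstable blocks are reversed.
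2. An unstable block is reversed at most $6\zeta$ after it first fails to be faithful, and at most $C_1$ after it becomes unstable.

We assume these claims before time $t$ and verify them at $t$, which rules out a first violation.

Consecutive steps of a ring are at least $1/2$ apart, because an adjacent ring must become ready and step in between. Hence (5) gives, for $t_s\le t_0\le t$,
$$H_u(t)=e^{-(t-t_0)}H_u(t_0)+\int_{t_0}^te^{-(t-t')}(J\sigma(t'))_u\,dt'\pm E.\tag{6}$$
Here $E=O(\Gamma\zeta)$ always. If all neighbors of $u$ are faithful on $[t_0,t)$, we may take $E=3\Gamma q$.

Suppose first that $u$ has been stable since $t_s$. Then $\sigma_uH_u(t_s)\ge1/2$, and (6) keeps $\sigma_uH_u\ge0.35$.

Suppose next that $u$ has been stable since its reversal at time $t_0$. Then
$$\sigma_uH_u(t)\ge1-(1-2\zeta)e^{-(t-t_0)}-E .$$
Its neighbors were stable just before $t_0$, so they are faithful until $t_0+1/4$. Until then the bound is at least $2\zeta-3\Gamma q\ge\zeta$. Afterwards it is at least $1-e^{-1/4}-O(\Gamma\zeta)\ge\zeta$. The block cannot become unstable before its ring has stepped again, so not before $t_0+1/2$. By then the bound is at least $0.35$.

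Finally, suppose that $u$ has been unstable since $t_1$. We have $0.35\le\sigma_uH_u(t_1)\le\Gamma$, including when $u=(o,1)$ and $t_1=t_s$. All neighbors of $u$ are faithful while it is unstable, so
$$\sigma_uH_u(t)=-1+\big(1+\sigma_uH_u(t_1)\big)e^{-(t-t_1)}\pm3\Gamma q .$$
This is at least $\zeta$ for $t\le t_1+1/4$, because $1.35e^{-1/4}>1.05$. It is below $-2\zeta$ by time $t_1+C_1$. The passage from $\zeta$ to $-2\zeta$ takes at most $\log\frac{1+2\zeta}{1-3\zeta}\le6\zeta$. Both claims follow.

**Step 3: the speed does not depend on the depth.** Up to time $t_s+4L\log L$, all counters are at most $B^D/2+D+1<B^D$. Give rank $2c-|x|$ to the step that brings $c_x$ to $c$. It waits only for steps of smaller rank. All pending steps of least rank are therefore ready, and the least pending rank increases at least once in every period $C_1$. This rank lies within $D$ of $2(c_o+1)$. So the root makes at least $w/(3C_1)$ steps in an interval of length $w\ge\sqrt L$.

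The sign $\sigma_U$ is reversed once every $B$ steps of the root. Between reversals it holds its value for time at least $B/2$. By (5), at the end of such a period the average of $Y_v$ over $U$ is within
$$(2+B)e^{-B/2}+O(\zeta)\le0.1$$
of that value. Then $\sigma_UY_v\ge1/2$ for at least $4/5$ of the spins. Between the ends of consecutive periods, at least $3/5$ of the $Y_v$ therefore cross $[-\frac12,\frac12]$. We may take $c_0=1/(10BC_1)$. ∎

### B.5 Proof of Lemma 3

**Step 1: the circuit counts.** Work on $\mathcal G$, with the switch started at $-1$. Call an atom *true* once it has fired. Propagate truth values instantly along cables, wires and the circuit.

For a false gate $u$, the total coupling to true neighbors is at most $\theta_u-1$, even if the switch is counted as true. The threshold $\theta_{y'}=2$ ensures this at the end of each wire. Unfired atoms are within $8\zeta$ of $-1$. So (4) gives $H_u\le-1+O(\zeta)$, and false gates stay at rest.

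Conversely, suppose that incoming blocks of total coupling at least $\theta_u$ stay within $9q$ of $+1$. Then $H_u\ge1-O(q)$, and by (5) the gate also stays within $9q$ of $+1$ after a further time $\log(1/q)$.

By (3), the switch stays at rest while the output is false. It fires within time 1 of its wire reaching $1-9q$. Hence $t_s$ follows the firing of the $M$th atom by a delay between $0$ and $O(\log^4L)$.

**Step 2: one isolated atom.** A *unit* consists of an atom, its cable and their anchors. To *isolate* a unit, freeze all other spins at $-1$. Let $X$ be the firing time of an isolated unit, and put
$$G(\chi)=\max_x\mathbb P_x(X>L^{3/2}),$$
where $x$ ranges over the admissible configurations of the unit.

The function $G$ is continuous. For $\chi=-3\zeta$, a unit started at its rest values stays at rest on $\mathcal G$, so $G=1-o(1)$. For $\chi=3\zeta$, the atom is always pushed toward $+1$ on $\mathcal G$, so $G=o(1)$. Choose $\chi$ with $G(\chi)=1/2$, and a maximizer $x$.

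On $\mathcal G\cap\{X>L^{3/2}\}$, the configuration at time $L^{3/2}$ is admissible. The Markov property gives $\mathbb P_x(X>2L^{3/2})\le1/4+o(1)$. Let $F$ be the distribution function of $X$ under $\mathbb P_x$. By pigeonhole, some $t^*\in[L^{3/2},2L^{3/2}]$ satisfies
$$F(t^*+L\log L)-F(t^*)\ge\frac{\log L}{6\sqrt L}.$$
Take $M=\lceil\frac L2(F(t^*)+F(t^*+L\log L))\rceil$. By Chebyshev's inequality, the $M$th smallest of $L$ independent copies of $X$ lies in $(t^*,t^*+L\log L]$ with probability $1-o(1)$.

**Step 3: the cables isolate the atoms.** Start every unit from $x$, and every other block from its rest value. Drive the full model and the $L$ isolated units with the same clocks and the same uniform variables at each update. The isolated units are independent. It suffices to show that, with probability $1-o(1/L)$, a given atom has the same firing time in both systems, after truncation at $L^2$.

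Assume $\mathcal G$ for both systems, and stop at the first of the two truncated firing times. Until then, the cable and its anchors are at rest and are pushed toward their rest values in both systems.

A *cell* is a pair consisting of a spin of these blocks and a slot. Two cells are *linked* if their spins are equal or adjacent and their slots are equal or consecutive. A cell is:

- *bad* if its spin differs from the rest value at some time in the slot, in either stopped system;
- *faulty* if its spin has no update in the previous slot, or has an update in the previous or current slot whose uniform variable is within $e^{-d}$ of 0 or 1.

Outside the first slot, a cell is faulty with probability at most $2e^{-\sqrt d}$. These events are independent among cells whose slots have the same parity. We need two facts.

*First, away from the first slot and the ends of the cable, a bad cell that is not faulty is linked to at least $d/8$ bad cells of adjacent spins.* Consider the last update that made its spin wrong. With fewer than $d/8$ wrong neighbors, the field toward the rest value would have been at least $\beta d-4\beta d/8\ge d/2$. That update would then have made the cell faulty.

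*Second, for any set $\mathcal K$ of bad cells, at most $|\mathcal K|/4$ cells are linked in this way to $d/8$ or more cells of $\mathcal K$.* By Lemma 1(ii), the part $V$ of $\mathcal K$ in one block and one slot has size $O(N/\sqrt d)$. Hence
$$\|A\mathbf 1_V\|_2^2\le(d^2|V|/N+4d)|V|=O(d^{3/2})|V|.$$
Each block-and-slot pair is linked through edges to at most nine such pairs. Chebyshev's inequality bounds the count by $O(d^{-1/2})|\mathcal K|$, which is enough for large $d$.

Now suppose that the firing times differ. A disagreement between the systems arises only next to an existing one. So a chain of disagreements, with increasing update times, runs from the far end of the cable to the atom. It gives a linked path of bad cells along the whole cable.

To reach the middle of the cable, the chain needs at least $R=\lfloor r^2/3\rfloor$ updates. The probability that it does so by time $t=(2r+3)\sqrt d$ is at most $N(3dt)^R/R!=o(1/L)$. We may thus assume that the path contains a middle cell later than slot $2r+1$.

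Let $\mathcal K_j$ be the set of cells reached from that cell by at most $j$ links through bad cells. Then
$$|\mathcal K_r|\ge r,\qquad|\mathcal K_{2r}|\le2N(4r+1)^2<2^r.$$
So $|\mathcal K_{j+1}|\le2|\mathcal K_j|$ for some $r\le j<2r$. By the two facts, at most $|\mathcal K_{j+1}|/4\le|\mathcal K_j|/2$ cells of $\mathcal K_j$ are not faulty.

We have found a connected set of $s\ge r$ cells, at least half of them faulty. Each cell has at most $10d$ links, so it lies in at most $(30d)^s$ connected sets of size $s$. For large $d$, the probability that such a set exists is at most
$$L^3\sum_{s\ge r}(60d)^s\big(2e^{-\sqrt d}\big)^{s/4}=o(1/L).\qquad∎$$

### B.6 Proof of Lemma 4

**Step 1: the recent past of a spin is spread out.** Let the *window* be $[T-\sqrt L,T]$ for fixed stopping, and $[0,T]$ for random stopping. Let $w$ be its length. By Lemmas 1–3, some $v\in U$ has at least $c_0w/2$ expected crossings in the window. We use the probes attached to this $v$.

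Let $\mathcal Y$ be any set of at most $2^k$ reals. The points of $[-\frac12,\frac12]$ at distance at least $2^{-k-2}$ from $\mathcal Y$ have measure at least $1/2$. Since $|\dot Y_v|\le2$, each crossing spends time at least $1/4$ among them. For $t$ uniform in the window, it follows that
$$\mathbb P\big(\mathrm{dist}(Y_v(t),\mathcal Y)\ge2^{-k-2}\big)\ge c_0/8 .$$

Fix a constant $S\ge k+3$ and put $Y^S(t)=\int_0^Se^{-s}z_v(t-s)\,ds$. This is within $2^{-k-3}$ of $Y_v(t)$. Let $\tau$ be the time at which the run stops. We claim that
$$\mathbb P\big(\mathrm{dist}(Y^S(\tau),\mathcal Y)\ge2^{-k-3}\big)\ge c_0/8-o(1).\tag{7}$$
For random stopping, we only need to discard the event $\tau<S$, which has probability $o(1)$. For fixed stopping, the law of $Y^S(t)$ is the image of $\mu_{t-S}$ under a fixed Markov kernel. By Proposition 1(ii), this law varies across the window by $O(\sqrt{Lp}/T)=o(1)$ in total variation. This proves (7).

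**Step 2: the probes are almost conditionally independent.** Modify the dynamics from time $\tau-S$ on. The two probes restart from independent fair signs and ignore each other, and $v$ ignores both of them.

Apart from the probes, the field at $v$ is an odd multiple of $\beta$, because $Bd$ is odd. Its update probabilities therefore change by at most $e^{-\beta}$. Those of the probes change by at most $\eta$. So we can couple the two dynamics so that the paths of all other spins and the final values of the probes agree, except with probability
$$\Delta=2e^{-S}+S(e^{-\beta}+2\eta).$$

Let $\mathcal F$ be generated by $\tau$ and the paths of the other spins. In the modified dynamics, $z_a$ and $z_{a'}$ are independent given $\mathcal F$. Their common conditional mean is $m=Y^S(\tau)\tanh\gamma$.

**Step 3: the mean of $\Phi_g$.** Work in the modified dynamics, and put $y=m-\tanh g$.

If $|g|\le3$, the truncation at 100 is inactive, and (2) gives
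$$\mathbb E[\Phi_g\mid\mathcal F]=\omega(g)\big(y^2-y(g-\tanh g)\big),\qquad1\le\omega(g)\le11 .$$
When $|\tanh g|\ge\gamma$, the product $y(g-\tanh g)$ is non-positive, since $|m|\le\gamma$. Otherwise it is at most $2\gamma^4$.

If $|g|>3$, then $z_ag<-3$ with conditional probability at least $1/4$, and in that case $\Phi_g\ge2$. Otherwise $\Phi_g\ge-4e^{-3}$. So the conditional mean is at least $1/3$.

In all cases,
$$\mathbb E[\Phi_g\mid\mathcal F]\ge\min(y^2,1/3)-22\gamma^4.$$
Apply (7) to the set of values of $\tanh g/\tanh\gamma$, which has at most $2^k$ elements. If $\Delta\le c_0/100$, then in the modified dynamics
$$\mathbb E\Phi_g\ge\frac{c_0}{10}\,4^{-k-3}\tanh^2\gamma-22\gamma^4=:4\kappa .$$

The constants $c_0$ and $k$ do not depend on $\gamma,S,\eta,\beta$. Choose $\gamma$ small enough that $\kappa>0$. Then choose $S$, and finally $\eta$ and $\beta$, so that $\Delta\le\min(\kappa,c_0)/101$. Since $-1\le\Phi_g\le100$, returning to the true dynamics costs at most $\kappa+o(1)$. The argument is symmetric in $a$ and $a'$. ∎

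### B.7 Proof of Theorem 2

Let $n\ge C\log p$ with $C$ large. By Hoeffding's inequality, with probability at least $1-1/p$, every empirical marginal on $k+2$ spins is within $\kappa/101$ of the true one in total variation. Lemma 4 then gives $\hat{\mathbb E}\Phi_g\ge\kappa$ for all the functions $g$ simultaneously.

Suppose that a solution $\hat w$ of (1) at node $a$ has $\hat w_{a'}<0$. Write $\hat w^Tz_{-a}=h+\hat w_{a'}z_{a'}$, and put
$$f(s,t)=\hat{\mathbb E}\,\ell\big(z_a(sh+tz_{a'})\big),\qquad0\le s\le1,\quad|t|\le|\hat w_{a'}| .$$
All these predictors lie in $\mathcal B$. The convex function $\psi(t)=\min_sf(s,t)$ is therefore minimal at its left endpoint, so it is non-decreasing.

Let $s_0$ attain $\psi(0)$. Since $f(s_0,t)\ge\psi(t)\ge\psi(0)$ for $t\ge0$, we have $\partial_tf(s_0,0)\ge0$. Optimality of $s_0$ gives $s_0\,\partial_sf(s_0,0)\le0$. For $g=s_0h$, we obtain
$$\hat{\mathbb E}\Phi_g\le-\partial_tf(s_0,0)+s_0\,\partial_sf(s_0,0)\le0,$$
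a contradiction. Hence $\tilde W_{aa'}\ge0$, and in the same way $\tilde W_{a'a}\ge0$.

For fixed stopping, $T\ge L^{3/2}\ge p^{3/2-\xi}$. For random stopping, $T=L\ge p^{1-\xi}$.

Finally, let $x$ be the starting configuration, with all probes set to $+1$. Replacing $W^*_{ij}$ by $x_ix_jW^*_{ij}$ turns the start into all-plus and leaves the edge $(a,a')$ unchanged. The sampler and the estimators are equivariant under this change of signs. ∎
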